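# The Sharp Universal Smoothing Parameter for Poisson Counts at All Resolution Levels

Claude

*Autonomous unpublished manuscript*

The universal rule for $l_1$-penalized likelihood asks for the least penalty that removes every fine-scale coefficient when the signal has none. For Poisson counts, Sardy, Antoniadis, and Tseng derived a sufficient penalty from a Gaussian approximation that leaves out the finest levels. We solve the problem without that approximation. We assume an orthonormal basis, a bounded number of delocalized approximation wavelets, and means that are bounded below and comparable with one another. The fine-scale wavelets are otherwise arbitrary. Our main result is a dimension-free inequality showing that large coefficients of an orthogonal transform of Poisson noise occur asymptotically independently, up to a vanishing shift of the thresholds. This can fail for exponential noise, and also for well-conditioned nonorthogonal transforms. We deduce the null probability of a zero estimate for arbitrary diverging standardized penalties. We also obtain an explicit data-driven parameter for which this probability tends to one. Reducing that parameter by a relative amount of order $\log\log N/\log N$ makes the probability tend to zero.

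**Key Words:** Cramér transform; Extreme values; Penalized likelihood; Poisson approximation; Signal denoising; Universal rule.

## 1. INTRODUCTION

Donoho and Johnstone (1994) proposed thresholding the wavelet coefficients of $N$ standard Gaussian measurements at $\sqrt{2\log N}$. This choice erases pure noise with probability tending to one, and no appreciably smaller choice does. Both facts are easy to prove because an orthonormal transform of Gaussian white noise has independent coordinates.

Sardy, Antoniadis, and Tseng (2004), hereafter SAT, extended the rule to $l_1$-penalized likelihood. Their Proposition 1 expresses the universal parameter through the largest wavelet coefficient of the score at the null maximum likelihood estimate. For Poisson counts they obtained the level-dependent formula

$$\lambda_{N,j}=M\,2^{j/2}\sqrt{2\log N}/\sqrt N, \tag{1.1}$$

where $M$ depends on the intensity and on the wavelet. Their derivation uses a Gaussian approximation, treats only the levels with $2^j=O(N/\log N)$, and gives no lower bound. At the remaining levels, which hold almost all the coefficients, the scores are dependent and far from Gaussian in the relevant tails.

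Several other calibrations are available. Kolaczyk (1999) corrected Gaussian thresholds with Poisson cumulants. Reynaud-Bouret and Rivoirard (2010) and Ivanoff, Picard, and Rivoirard (2016) obtained data-driven thresholds and lasso weights from inequalities of Bernstein type. Giacobino, Sardy, Diaz-Rodriguez, and Hengartner (2017) proposed a quantile of the largest score, found in general by simulation. Sardy, van Cutsem, and van de Geer (2026) proved a Gaussian approximation to its law in exponential families. Their condition on the design excludes columns concentrated on a few observations, such as the finest wavelets.

For Gaussian noise, extremes of dependent coefficients are well understood through the comparison method of Berman (1964). The results closest to ours are the Gumbel limits of Haltmeier and Munk (2014) for stable frames, and of Cai, Liu, and Xia (2014) for well-conditioned covariance matrices. High-dimensional central limit theorems (Chernozhukov, Chetverikov, and Kato 2013) carry such limits over to other distributions when every coefficient averages many observations. Outside that regime, limit laws are known for particular structures, such as stationary moving averages (Rootzén 1986) and scans over intervals (Kabluchko and Wang 2014).

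This article shows that, for Poisson noise with comparable means bounded below, orthogonality alone makes the extremes asymptotically independent, up to a vanishing shift of the thresholds. The fine-scale vectors need not be stationary, compactly supported, smooth, or spread out, and each may have its own threshold. This gives the Poisson case of the problem of SAT a sharp answer at all resolution levels.

Section 2 gives the model and assumptions. Section 3 states the inequality for extremes. Section 4 applies it to the estimator and derives the universal parameter. Section 5 evaluates this parameter and compares it with earlier rules, and Section 6 discusses the scope of the results. The proofs are in the appendixes.

## 2. $l_1$-PENALIZED POISSON LIKELIHOOD

We observe independent counts $s_n\sim\mathrm{Poisson}(\mu_n)$, $n=1,\dots,N$. Let $\Phi=[\Phi_0\ \Psi]$ be an $N\times N$ orthonormal matrix. The $p_0$ columns of $\Phi_0$ are the approximation wavelets, and the columns $\psi_p=(\psi_{pn})_n$ of $\Psi$ are the fine-scale wavelets. With one smoothing parameter per coefficient, the estimator of SAT solves

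$$\min_{\beta,\gamma}\ \sum_n(m_n-s_n\log m_n)+\sum_p\lambda_p|\gamma_p|\quad\text{with}\quad m=\Phi_0\beta+\Psi\gamma\ge0, \tag{2.1}$$

where $0\log0=0$. We write $\hat\gamma=0$ when (2.1) has a solution with $\gamma=0$.

The matrix and the means may change with $N$. For fixed positive constants $\nu,\kappa,B$ we assume the following.

- **(H1)** The null model $\mu=\Phi_0\beta_0$ holds, with $\min_n\mu_n\ge\nu$ and $\max_n\mu_n\le\kappa\min_n\mu_n$.
- **(H2)** Every row of $\Phi_0$ has squared Euclidean norm at most $B/N$.

Condition (H1) allows both bounded and growing intensities. Condition (H2) implies $p_0\le B$. It describes a fixed coarse level whose discretized scaling functions are bounded, for signals as well as images. We call the parameters $\lambda_p$ *universal* if $\mathrm P(\hat\gamma=0)\to1$ as $N\to\infty$.

Let $\hat\mu$ be the maximum likelihood estimate in the range of $\Phi_0$. With probability tending to one it is unique and positive (Appendix C). In that case the Karush–Kuhn–Tucker conditions give, as in Proposition 1 of SAT,

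$$\hat\gamma=0\iff|T_p|\le\lambda_p\ \text{ for all }p,\qquad T_p=\sum_n\psi_{pn}(s_n/\hat\mu_n-1). \tag{2.2}$$

The standardized scores at the true mean are

$$Z_p=\sigma_p^{-1}\sum_n\psi_{pn}(s_n/\mu_n-1),\qquad\sigma_p^2=\sum_n\psi_{pn}^2/\mu_n. \tag{2.3}$$

## 3. EXTREMES OF ORTHOGONAL POISSON SCORES

Consider more generally finitely many linear forms $Z_p=\sum_na_{pn}(s_n-\mu_n)$ such that, for some weights $d_n\in[1,\kappa]$,

$$\sum_n\mu_na_{pn}^2=1,\qquad\sum_nd_n\mu_na_{pn}a_{qn}=0\quad(p\ne q). \tag{3.1}$$

The scores (2.3) satisfy (3.1) with $d_n=\mu_n/\min_k\mu_k$. Fix an exponent $K\ge1$, as large as desired. For thresholds $u_p\ge1$, put

$$\Lambda^\pm=\sum_p\mathrm P\left(|Z_p|>u_p\pm u_p^{-K}\right).$$

**Theorem 1.** *Suppose that the $s_n$ are independent Poisson variables with means $\mu_n\ge\nu$, and that (3.1) holds. There are constants $c,C>0$, depending only on $\nu,\kappa,K$, such that, with $u=\min_pu_p$,*

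$$e^{-\Lambda^-}-Cu^{-c}\ \le\ \mathrm P\left(|Z_p|\le u_p\text{ for all }p\right)\ \le\ e^{-\Lambda^+}+Cu^{-c}. \tag{3.2}$$

The proof occupies Appendixes A and B. The constants depend neither on the number of observations nor on the number of forms. The shift $u_p^{-K}$ allows for atoms in the laws of the $Z_p$.

Two examples show that both the orthogonality and the distribution matter.

- *A well-conditioned covariance is not enough.* Take $\mu_n=1$ and the forms $s_1-s_2$ and $s_1-s_3$, which have correlation $1/2$. Threshold them at $k-1/2$ and let $\pi_k=\mathrm P(s_1=k)$. As $k\to\infty$, each two-sided tail is asymptotic to $2e^{-1}\pi_k$. Both forms exceed the threshold when $(s_1,s_2,s_3)=(k,0,0)$, which has probability $e^{-2}\pi_k$. With $\lfloor1/\pi_k\rfloor$ independent copies, $\Lambda^\pm\to4/e$. The probability of no exceedance, however, is at least $\exp(-4/e+e^{-2})-o(1)$.

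- *Orthogonality is not enough for exponential noise.* Let $\xi_1,\dots,\xi_5$ be independent centered unit exponentials, and let $R=\xi_2+\dots+\xi_5$. The forms $2\xi_1\pm R$ are orthogonal. Conditioning on $R$ shows that their upper tails at $v$ are asymptotic to $e^{-1-v/2}\mathrm Ee^{\pm R/2}$, and their joint upper tail to $e^{-1-v/2}\mathrm Ee^{-|R|/2}$. Their lower tails are $o(e^{-v/2})$. Taking $\lfloor e^{v/2}\rfloor$ copies again contradicts the upper bound in (3.2).

## 4. SHARP SELECTION OF SMOOTHING PARAMETER

The cumulant generating function of $\sigma_pZ_p$ and its two-sided Cramér transform are

$$k_p(t;\mu)=\sum_n\left\{\mu_n(e^{t\psi_{pn}/\mu_n}-1)-t\psi_{pn}\right\},\qquad I_p(\lambda)=\min_\pm\ \sup_{t\ge0}\{t\lambda-k_p(\pm t;\mu)\}.$$

The next result shows that estimating $\mu$ does not disturb Theorem 1.

**Theorem 2.** *Assume (H1) and (H2). Let $\lambda_p=\sigma_pu_p$ be deterministic, with $\min_pu_p\to\infty$. Then, for every fixed $K\ge1$,*

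$$e^{-\Lambda^-}-o(1)\le\mathrm P(\hat\gamma=0)\le e^{-\Lambda^+}+o(1). \tag{4.1}$$

*In particular, the parameters are universal if $\sum_pe^{-I_p(\lambda_p)}$ is bounded. Conversely, for a constant $C_0$ depending only on $\nu$,*

$$\mathrm P(\hat\gamma=0)\le\exp\Big\{-\sum_pI_p(\lambda_p)^{-C_0}e^{-I_p(\lambda_p)}\Big\}+o(1). \tag{4.2}$$

Thus $\Lambda^-\to0$ is sufficient for universality and $\Lambda^+\to0$ is necessary. If both sums tend to $\Lambda$, then $\mathrm P(\hat\gamma=0)\to e^{-\Lambda}$, so that only one-dimensional tails are needed.

Solving $I_p(\lambda)=\log N$, which is the classical inversion of Chernoff's bound, gives

$$\lambda_{N,p}(\mu)=\max_\pm\ \inf_{t>0}\frac{\log N+k_p(\pm t;\mu)}{t}. \tag{4.3}$$

With the Gaussian cumulant function $t^2/2$, this formula returns exactly $\sqrt{2\log N}$.

**Theorem 3.** *Assume (H1) and (H2), and let $\varepsilon_N=(C_0+2)\log\log N/\log N$.*

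*(a) The data-driven parameters $\lambda_p=\lambda_{N,p}(\hat\mu)$ are universal.*

*(b) With $\lambda_p=(1-\varepsilon_N)\lambda_{N,p}(\hat\mu)$, we have $\mathrm P(\hat\gamma=0)\to0$.*

*(c) Take any deterministic parameters, and suppose that $m_N$ of them satisfy $\lambda_p\le(1-\varepsilon_N)\lambda_{N,p}(\mu)$. Then*

$$\mathrm P(\hat\gamma=0)\le\exp(-m_N\log N/N)+o(1).$$

*Every universal choice therefore has $m_N=o(N/\log N)$.*

*(d) Let $\lambda_N^*$ solve $\sum_pe^{-I_p(\lambda)}=1$. The common parameter $\lambda_p\equiv\lambda_N^*$ is universal. For every fixed $\eta\in(0,1)$, the common parameter $(1-\eta)\lambda_N^*$ gives $\mathrm P(\hat\gamma=0)\to0$.*

Theorems 2 and 3 are proved in Appendix C. In (a) and (b), the parameters may be defined arbitrarily when $\hat\mu$ is not unique and positive. Part (d) identifies, up to a factor $1+o(1)$, the smallest $\lambda(N)$ in Proposition 1 of SAT.

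## 5. APPLICATION TO WAVELET BASES

In this section the means are also bounded above, so that $\sigma_p$ is of order one. Let $b_p=\max_n|\psi_{pn}|/\mu_n$. Bernstein's bound on $k_p$ and (A.1) give

$$\sigma_p\sqrt{\log N}\le\lambda_{N,p}\le\sigma_p\sqrt{2\log N}+\tfrac13b_p\log N. \tag{5.1}$$

*Coarse levels.* For $b_p|t|\le1$ we have $k_p(t;\mu)=\frac12\sigma_p^2t^2\{1+O(b_p|t|)\}$. Hence $\lambda_{N,p}\sim\sigma_p\sqrt{2\log N}$ when $b_p^2\log N\to0$.

*Finest levels.* Bennett's bound on $k_p$, together with (A.2) applied at a single site, gives

$$\frac\lambda b\Big\{\log\frac{\lambda b}{\sigma_p^2}-1\Big\}\le I_p(\lambda)\le\frac\lambda{b_p}\log\Big(1+\frac\lambda{\nu b_p}\Big)\qquad(b\ge b_p). \tag{5.2}$$

Hence $\lambda_{N,p}\sim b_p\log N/\log\log N$ when $b_p$ is bounded away from zero. For such columns the Bernstein threshold in (5.1) is too large by an unbounded factor. If they make up a fixed fraction of the basis, as for compactly supported wavelets, Theorem 3(c) shows that any constant multiple of the Gaussian threshold gives $\mathrm P(\hat\gamma=0)\to0$.

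*Haar wavelets.* Suppose that $\psi_p$ is supported on $m$ points where the mean equals $\bar\mu$. Then $k_p(t;\mu)=m\bar\mu[\cosh\{t/(\bar\mu\sqrt m)\}-1]$, and at every level

$$\lambda_{N,p}=\sqrt m\,\sinh z,\qquad\text{where } z>0\text{ solves}\quad z\sinh z-\cosh z+1=\frac{\log N}{m\bar\mu}.$$

For a fixed null step function with minimum $\mu_{\min}$, the largest $b_p$ is $1/(\sqrt2\mu_{\min})$, and a fixed fraction of the columns attain it. By (5.2), the smallest common universal parameter is

$$\lambda_N^*\sim\frac{\log N}{\sqrt2\,\mu_{\min}\log\log N}.$$

*Comparison with (1.1).* Suppose that the level-$j$ wavelets have largest entry of order $(2^j/N)^{1/2}$. The statistic bounded by (1.1) in Appendix C of SAT corresponds to $T_p/\sqrt N$. On our scale their parameter is therefore $M2^{j/2}\sqrt{2\log N}$. On the levels they treat, (5.1) shows that $\lambda_{N,p}$ is of order $\sqrt{\log N}$, which is smaller by a factor of order $2^{j/2}$. If (1.1) is instead applied directly to unit-norm columns, it is $O(\sqrt{\log N})$ at the finest level and is not universal.

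## 6. CONCLUSION

Under (H1) and (H2), the null probability that the Poisson estimator has no fine-scale coefficient is governed by the marginal tails of the scores. Formula (4.3) plays the role of $\sqrt{2\log N}$, with the same order of relative accuracy, $\log\log N/\log N$.

The results concern the property that defines the universal rule, and do not include a risk bound. They do not cover overcomplete bases or intensities that tend to zero. The examples of Section 3 show that extensions to nonorthogonal systems or to exponential noise must allow for clusters of large scores.

# APPENDIXES

## A. TAIL OF A SINGLE SCORE

Write $\langle x,y\rangle=\sum_n\mu_nx_ny_n$, $\|x\|^2=\langle x,x\rangle$, and $\mu(S)=\sum_{n\in S}\mu_n$. In this appendix constants depend only on $\nu$, and $u$ exceeds a large constant $u_0$.

Let $\|a\|=1$, so that $|a_n|\le\nu^{-1/2}$. Put $Z=\sum_na_n(s_n-\mu_n)$ and

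$$k(t)=\sum_n\mu_n(e^{ta_n}-1-ta_n),\qquad I_\pm(u)=\sup_{t\ge0}\{tu-k(\pm t)\},\qquad I=\min(I_+,I_-).$$

We have $k(\pm1)\le C$. Also, the positive part of $a$ or of $-a$ has squared norm at least $1/2$, so that $k(\pm t)\ge t^2/4$ for one of the signs. Therefore

$$u/2\le I(u)\le u^2, \tag{A.1}$$

where the upper bound holds for all $u>0$. The Fenchel–Young inequality shows that, for $\delta_n\ge0$,

$$\pm\langle a,\delta\rangle\ge u\quad\Longrightarrow\quad I_\pm(u)\le\sum_n\mu_n\{(1+\delta_n)\log(1+\delta_n)-\delta_n\}. \tag{A.2}$$

Call a sign *active* if $I_\pm(u)\le\frac32I(u)$. Let $g(x)=xe^x-e^x+1=\int_0^xte^t\,dt$. Let $Q_x$ be the law of independent Poisson variables with means $\mu_ne^{x_n}$. Its likelihood ratio is

$$L_x(s)=\exp\sum_n\{x_ns_n-\mu_n(e^{x_n}-1)\}.$$

**Lemma 1.** *Suppose that the sign $+$ is active, and put $J=I_+(u)$ and $\ell=\log J$. There is $\theta>0$ with $k'(\theta)=u$. The vector $x=\theta a$ satisfies $J=\sum_n\mu_ng(x_n)$ and*

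$$\theta u\le CJ,\qquad\|x\|\le C\sqrt J,\qquad\max_ne^{x_n}\le CJ,\qquad\max_n|x_n|\le C\ell. \tag{A.3}$$

*Moreover,*

$$1\{Z>u\}\le e^{\theta(Z-u)}=e^{-J}L_x(s), \tag{A.4}$$

$$J^{-C_0}e^{-J}\le\mathrm P(Z>u+1/u)\le\mathrm P(Z>u)\le C\ell J^{-1/2}e^{-J}. \tag{A.5}$$

*Proof.* Take any $t>0$ with $k'(t)\le u$, and put $x=ta$. Then $\sum_n\mu_ng(x_n)=tk'(t)-k(t)\le J$. Let $S=\{n:x_n<-3\}$ and $A=\sum_S\mu_n|a_n|$. Since $g>4/5$ on $(-\infty,-3)$, we have $\mu(S)\le5J/4$.

We claim that $1.1A<u$. Otherwise (A.2), with $\delta=1.1$ on $S$ and zero elsewhere, would give $I_-(u)\le\mu(S)/2\le5J/8<I(u)$, which is impossible.

On $[-3,\infty)$ we have $x(e^x-1)\le Cg(x)$. Hence

$$tk'(t)=\sum_n\mu_nx_n(e^{x_n}-1)\le tu/1.1+CJ',\qquad J'=\sum_{n\notin S}\mu_ng(x_n)\le J. \tag{A.6}$$

If $k'(t)\le u$ held for all $t$, then (A.6) would give $\limsup k'(t)\le u/1.1$ and so $J=\infty$. Thus $\theta$ exists. The formula for $J$ and (A.4) follow. From now on $t=\theta$, and (A.6) gives

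$$J\le\theta u\le CJ'\le CJ. \tag{A.7}$$

With (A.1), this proves the first two bounds in (A.3). The third follows from $\nu g(x_n)\le J$ and from $g(x)\ge e^x$ for $x\ge2$.

For the fourth bound, it remains to consider $x_n<-1$. Apply (A.2) at the single site $n$, with $\mu_n\delta_n=u/|a_n|\le CJ/|x_n|$. Since $(1+\delta)\log(1+\delta)-\delta\le\delta\log(1+\delta)$, we obtain $\frac23J\le I_-(u)\le CJ\ell/|x_n|$. Thus $|x_n|\le C\ell$.

For (A.5) we use the tilting argument of Bahadur and Ranga Rao (1960). Under $Q_x$, the variable $Y=\theta(Z-u)$ has mean zero and variance $V=\sum_n\mu_nx_n^2e^{x_n}$. We have $g(x)\le Cx^2e^x$ on $[-3,\infty)$, and $x^2e^x\le C(1+x_+)g(x)$ on $\mathbb R$. By (A.7), $cJ\le V\le C\ell J$.

Split each count into many independent Poisson pieces and apply the Berry–Esseen theorem. In the limit, the Kolmogorov distance from $Y$ to $\mathrm N(0,V)$ is at most

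$$CV^{-3/2}\sum_n\mu_ne^{x_n}|x_n|^3\le C\ell/\sqrt V.$$

Every interval of unit length thus has probability at most $C\ell/\sqrt V$. Since $\theta/u\le C$, we also get $Q_x(\theta/u<Y\le C'\ell)\ge\ell/\sqrt V$ for a large constant $C'$. Now use

$$\mathrm P(Z>v)=e^{-J}\,\mathrm E_{Q_x}\left[e^{-Y};\,Y>\theta(v-u)\right].$$

Restricting to $Y\le C'\ell$ gives the lower bound in (A.5). Summing over unit intervals gives the upper bound. ∎

**Lemma 2.** *The function $I$ is continuous on $[u_0,\infty)$, and*

$$u/v\le I(u)/I(v)\le(u/v)^C\qquad(u\ge v\ge u_0). \tag{A.8}$$

*For $u\ge2u_0$ and $I=I(u)$,*

$$I^{-C_0}e^{-I}\le\mathrm P(|Z|>u+1/u)\le\mathrm P(|Z|>u-1/u)\le C(\log I)I^{-1/2}e^{-I}. \tag{A.9}$$

*Proof.* The left inequality in (A.8) follows from the convexity of $I_\pm$ and from $I_\pm(0)=0$. By Lemma 1, the branch attaining the minimum at $v$ is smooth near $v$, with derivative $\theta\le CI(v)/v$ at $v$. So $I$ is upper semicontinuous, and its upper right derivative is at most $CI(v)/v$. It is also lower semicontinuous, being the minimum of two such functions. Integration gives the right inequality in (A.8).

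By (A.8) and (A.1), $I(u-1/u)\ge I(u)-C$. The upper bound in (A.9) now follows by applying, at $u-1/u$, the bound (A.5) to the active signs and Chernoff's bound to an inactive sign. The lower bound is (A.5) for the minimizing sign. ∎

## B. PROOF OF THEOREM 1

As in the Chen–Stein method (Arratia, Goldstein, and Gordon 1989), we treat neighboring pairs separately from the others. Here the other pairs need not be independent, and we control them by a covariance identity. Constants may now depend on $\nu,\kappa,K$. We may assume that $u$ is large.

### B.1 SMOOTHING

Put $\tau_p=u_p^K$ and

$$h_p(z)=\sin^2\left[\tfrac\pi2\min\{1,\tau_p(z-u_p)_+\}\right],\qquad W=\sum_p\mathrm Eh_p(|Z_p|).$$

We shall prove that

$$\Big|\mathrm E\prod_p\{1-h_p(|Z_p|)\}-e^{-W}\Big|\le C(W+W^2)u^{-c}. \tag{B.1}$$

The factor $W+W^2$ can then be dropped after decreasing $c$. This is clear if $W\le\log u$. Otherwise, delete factors until the sum lies in $[\log u-1,\log u]$. Deletion increases both terms on the left, so (B.1) for the smaller family shows that both are bounded by $C$ times a negative power of $u$.

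The upper bound in (3.2) follows because $W\ge\Lambda^+$ and the product dominates the indicator of the event. For the lower bound, use the thresholds $v_p=u_p-u_p^{-K}$ and the exponent $K+1$. Then $W\le\Lambda^-$, and $v_p+v_p^{-K-1}\le u_p$, so that the product is at most the indicator.

To prove (B.1), write $1-h_p(|z|)=\{1-h_p(z)\}\{1-h_p(-z)\}$ and delete the factors with inactive signs. If $I$ is the two-sided exponent of $Z_p$ at $u_p$, an inactive sign has exceedance probability at most $e^{-3I/2}$. By (A.5), this is at most $Cu^{-1}\mathrm Eh_p(|Z_p|)$. Each term in (B.1) therefore changes by at most $CW/u$.

Index the remaining signed forms by $i$, and write $a_i,Z_i,u_i,\tau_i,h_i,J_i$ for the associated quantities. Order them so that $J_1\le J_2\le\cdots$. Put $H_i=h_i(Z_i)$ and $w_i=\mathrm EH_i$. By (A.1) and Lemma 1,

$$J_i\ge u_i/2,\qquad J_i^{-C_0}e^{-J_i}\le w_i\le e^{-J_i}. \tag{B.2}$$

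For a pair $i<j$, the letters $x$ and $y$ denote the vectors given by Lemma 1 for $i$ and $j$.

### B.2 COUNTING NEIGHBORS

Condition (3.1) gives $\|\sum_pc_pa_p\|^2\le\kappa\sum_pc_p^2$. Each $p$ has at most two signs, so by duality

$$\sum_j\langle a_j,f\rangle^2\le2\kappa\|f\|^2\quad\text{for all }f,\qquad\sum_ja_{jn}^2\le2\kappa/\nu\quad\text{for all }n. \tag{B.3}$$

Define the overlap

$$\omega_{ij}=|\langle a_i,a_j\rangle|+\sum_n\mu_n|a_{in}a_{jn}|(|a_{in}|+|a_{jn}|).$$

The last sum is at most $2(\sum_n\mu_na_{in}^2a_{jn}^2)^{1/2}$. Thus (B.3) gives $\sum_j\omega_{ij}^2\le C$.

Let $K_1=4K+2C_0+4$. For $i<j$, write $i\sim j$ if $\omega_{ij}>J_j^{-K_1}$. For each $i$ and each $t\ge1$,

$$\#\{j:i\sim j,\ J_j\le t\}\le Ct^{2K_1},\qquad\sum_{j:\,i\sim j,\ J_j\ge t}e^{-J_j}\le Ct^{2K_1}e^{-t}. \tag{B.4}$$

The second bound follows from the first by summing over unit intervals.

### B.3 NEIGHBORS RARELY EXCEED TOGETHER

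We show that

$$\sum_{i\sim j}(\mathrm EH_iH_j+w_iw_j)\le CWu^{-c}. \tag{B.5}$$

The terms $w_iw_j$ are covered by (B.4) with $t=J_i$. Opposite signs of the same form have $H_iH_j=0$. We may therefore suppose that $x$ and $y$ are orthogonal in the sense of (3.1).

Fix $i$, and put $\ell=\log J_i$ and $K_2=2K_1+C_0+1$. By (B.2) and (B.4), the neighbors with $J_j>J_i+K_2\ell$ contribute at most $Cw_i/J_i$. The others have $J_j\le2J_i$. For them, (A.4) gives

$$\mathrm EH_iH_j\le e^{-J_i}\mathrm E\sqrt{L_xL_y}=e^{-J_i-\Delta/2},\qquad\Delta=\sum_n\mu_n(e^{x_n/2}-e^{y_n/2})^2.$$

So those with $\Delta>2K_2\ell$ also contribute at most $Cw_i/J_i$. Call the remaining pairs *close*. They satisfy $J_i\le J_j\le2J_i$ and $\Delta\le2K_2\ell$.

*Step 1: the shape of a close pair.* Put $\bar x_n=\max(x_n,-1)$, define $\bar y$ likewise, and let $D=\|\bar x-\bar y\|$. Then $D^2\le4e\Delta\le C\ell$. Let

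$$\Gamma=\sum_{n:\,x_ny_n<0}\mu_n|x_ny_n|.$$

Orthogonality gives $\langle\bar x,\bar y\rangle\le\sum_{x_ny_n>0}\mu_nx_ny_n\le\kappa\Gamma$. Hence

$$\|\bar x\|^2+\|\bar y\|^2\le D^2+2\kappa\Gamma. \tag{B.6}$$

If $x_ny_n<0$ and the negative entry is at least $-r$, where $r\ge1$, then

$$|x_ny_n|\le r(\bar x_n-\bar y_n)^2. \tag{B.7}$$

By (A.3), we can take $r=C\ell$ at all these sites. Thus $\Gamma\le C\ell^2$, and $\|\bar x\|^2+\|\bar y\|^2\le C\ell^2$.

Since $g(x_n)\le\bar x_n^2e^{(x_n)_+}$, we have $J_i\le C\ell^2\max_ne^{(x_n)_+}$. It follows that $\max_nx_n\ge\ell/2$, and likewise $\max_ny_n\ge\ell/2$. In particular $\|\bar x\|^2\ge\nu\ell^2/4$, and (B.6) yields

$$\Gamma\ge c\ell^2. \tag{B.8}$$

*Step 2: there are few close pairs.* Choose $n$ maximizing $x_n$; this choice depends only on $i$. Then $y_n\ge\ell/2-D/\sqrt\nu\ge\ell/4$. By (A.3), $\|y\|\le C\ell\|\bar y\|\le C\ell^2$. Thus $a_{jn}=y_n/\|y\|\ge c/\ell$, and (B.3) leaves at most $C\ell^2$ choices of $j$. The argument also applies with the two indices exchanged. So every index $i$ belongs to at most $C\log^2J_i$ close pairs.

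*Step 3: the two exceedances conflict.* Choose a small constant $\delta>0$. By (B.7) and (B.8), the sites whose negative entry is at least $-\delta\ell$ contribute at most $\delta\ell D^2\le\Gamma/2$ to $\Gamma$. After exchanging the roles of $i$ and $j$ if necessary, the set

$$S=\{n:x_n>0,\ y_n<-\delta\ell\}$$

contributes at least $\Gamma/4$. By (A.3) and the Cauchy–Schwarz inequality, this contribution is at most $C\ell D\sqrt{\mu(S)}$. Also $\mu(S)\le D^2$. Therefore $c\ell\le\mu(S)\le C\ell$.

Let $s_S=\sum_{n\in S}s_n$. Under $Q_y$ it is Poisson with mean at most $C\ell e^{-\delta\ell}$. For a large enough constant integer $m$, (A.4) and (B.2) give

$$\mathrm E[H_j;\,s_S\ge m]\le e^{-J_j}(C\ell e^{-\delta\ell})^m\le Cw_j/J_i.$$

Given the counts outside $S$, the variable $H_i$ is increasing in the counts in $S$, whereas $1\{s_S<m\}$ is decreasing. By the inequality of Harris (1960), an increasing and a decreasing function of independent variables have nonpositive covariance. Since $c\ell\le\mu(S)\le C\ell$,

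$$\mathrm E[H_i;\,s_S<m]\le w_i\,\mathrm P(s_S<m)\le Cw_iJ_i^{-c}.$$

Adding the two bounds gives $\mathrm EH_iH_j\le CJ_i^{-c}(w_i+w_j)$. By Step 2, the close pairs contribute at most $C\sum_iw_iJ_i^{-c}\log^2J_i$. This proves (B.5).

### B.4 THE REMAINING PAIRS

Fix $i$. In this subsection, $j$ and $k$ range over the indices greater than $i$ that are not neighbors of $i$. Put $f_j=1-h_j$, $F(z)=\prod_jf_j(z_j)$, and $G_i=F((Z_j)_j)$. We show that

$$|\mathrm{Cov}(H_i,G_i)|\le Cw_iWu^{-2}. \tag{B.9}$$

We first bound the Hessian of $F$. Let $\chi_j=1\{z_j>u_j\}$. The derivative $f_j'$ is Lipschitz, with $|f_j'|\le\pi\tau_j\chi_j\sqrt{h_jf_j}$ and $|f_j''|\le C\tau_j^2\chi_j$ almost everywhere. For $j\ne k$,

$$2|v_jv_kf_j'f_k'|\le\pi^2\left(\tau_j^2v_j^2\chi_jh_kf_j+\tau_k^2v_k^2\chi_kh_jf_k\right).$$

Also $\sum_kh_k\prod_{j\ne k}f_j\le1$, because this is the probability that exactly one of a family of independent events occurs. Hence

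$$|v'\nabla^2F(z)v|\le C\sum_j\tau_j^2v_j^2\,1\{z_j>u_j\}. \tag{B.10}$$

Next we use an interpolation identity for infinitely divisible laws (Houdré, Pérez-Abreu, and Surgailis 1998). Let $s=U+V$ and $s'=U+V'$, where $U,V,V'$ are independent Poisson vectors with means $t\mu$, $(1-t)\mu$, and $(1-t)\mu$. Let $\nabla_n$ denote the increment caused by adding one count at site $n$. Differentiating $\mathrm EH_i(s)G_i(s')$ in $t$ gives

$$\mathrm{Cov}(H_i,G_i)=\int_0^1\mathrm E\sum_n\mu_n\nabla_nH_i(s)\,\nabla_nG_i(s')\,dt. \tag{B.11}$$

Put $E_i=CJ_ie^{-J_i}L_x(s)$ and $E_j'=CJ_je^{-J_j}L_y(s')$. By (A.3) and (A.4), $E_i$ dominates $1\{Z_i(s)+ra_{in}>u_i\}$ for all $n$ and all $r\in[0,1]$. The same holds for $E_j'$ at $s'$. Taylor's formula and (B.10) give

$$\nabla_nH_i=a_{in}h_i'(Z_i)+R_n,\qquad|R_n|\le C\tau_i^2a_{in}^2E_i,$$

$$\nabla_nG_i=\sum_ja_{jn}\partial_jF+R_n',\qquad|R_n'|\le C\sum_j\tau_j^2a_{jn}^2E_j'.$$

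In addition, $|\nabla_nH_i|\le C\tau_i|a_{in}|E_i$, $|h_i'(Z_i)|\le C\tau_iE_i$, and $|\partial_jF|\le C\tau_jE_j'$. Expand the product as

$$\nabla_nH_i\,\nabla_nG_i=h_i'(Z_i)\sum_ja_{in}a_{jn}\partial_jF+R_n\sum_ja_{jn}\partial_jF+(\nabla_nH_i)R_n'.$$

Summing the first term over $n$ before taking absolute values, we obtain

$$\Big|\sum_n\mu_n\nabla_nH_i\,\nabla_nG_i\Big|\le C\sum_j\tau_i^2\tau_j^2\,\omega_{ij}E_iE_j'. \tag{B.12}$$

A direct calculation gives

$$\mathrm EL_x(s)L_y(s')=\exp\Big\{t\sum_n\mu_n(e^{x_n}-1)(e^{y_n}-1)\Big\}.$$

For real $v$ and $z$ we have $|(e^v-1)(e^z-1)-vz|\le e^{v_++z_+}|vz|(|v|+|z|)$. By (A.3), the exponent above is therefore at most $CJ_j^4\omega_{ij}\le C$. Using (B.2), the expectation of the right side of (B.12) is at most

$$C\sum_jJ_j^{4K+2+2C_0-K_1}w_iw_j=C\sum_jJ_j^{-2}w_iw_j.$$

This proves (B.9).

### B.5 END OF THE PROOF

By telescoping,

$$\Big|\mathrm E\prod_i(1-H_i)-\prod_i(1-w_i)\Big|\le\sum_i\Big|\mathrm{Cov}\Big(H_i,\prod_{j>i}(1-H_j)\Big)\Big|.$$

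The last product differs from $G_i$ by at most $\sum_{j:\,i\sim j}H_j$. By (B.5) and (B.9), the right side is at most $C(W+W^2)u^{-c}$. Finally,

$$\Big|\prod_i(1-w_i)-e^{-\sum_iw_i}\Big|\le\sum_iw_i^2\le We^{-u/2}.$$

This proves (B.1), and with it Theorem 1. ∎

## C. PROOFS OF THEOREMS 2 AND 3

Constants may now also depend on $B$, and $|\cdot|$ denotes the Euclidean norm.

**Lemma 3.** *Assume (H1) and (H2), and let $R\to\infty$ with $R\le\log N$. There are deterministic $\rho_p\ge0$ with $\sum_p\rho_p^2\le C$ such that, with probability tending to one, $\hat\mu$ is unique and*

$$\max_n|\hat\mu_n/\mu_n-1|\le N^{-1/3},\qquad|T_p/\sigma_p-Z_p|\le R\rho_p+N^{-1/3}\quad\text{for all }p.$$

*Proof.* Let $\mu_*=\min_n\mu_n$ and $\xi_n=s_n/\mu_n-1$, and let $\phi_n'$ be the $n$th row of $\Phi_0$. At $\beta=\beta_0+\sqrt{\mu_*}\,b$ the means are $\mu_n(1+r_n)$, where

$$r_n=\sqrt{\mu_*}\,\phi_n'b/\mu_n,\qquad r_n^2\le B|b|^2/(N\mu_*).$$

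We have $\log(1+r)\le r-r^2/4$ for $|r|\le1/2$. So for $|b|\le R$, the log-likelihood exceeds its value at $\beta_0$ by at most $b'G-b'Ab/4$, where

$$G=\sqrt{\mu_*}\,\Phi_0'\xi,\qquad A=\mu_*\sum_ns_n\phi_n\phi_n'/\mu_n^2.$$

Here $\mathrm E|G|^2\le B$. The eigenvalues of $\mathrm EA$ are at least $1/\kappa$, and the entries of $A$ have variance $O(1/N)$. With probability tending to one, $A$ is thus positive definite and the gain is negative on the sphere $|b|=R$. By concavity, the maximizer is then unique and has $|b|<R$. This proves the first bound.

At the maximizer,

$$s_n/\hat\mu_n-1=\xi_n-r_n-\xi_nr_n+(1+\xi_n)r_n^2/(1+r_n).$$

Multiply by $\psi_{pn}/\sigma_p$, sum over $n$, and use $1/\sigma_p\le\sqrt{\kappa\mu_*}$. The first term gives $Z_p$. The second is bounded in absolute value by $R\rho_p$, where

$$\rho_p=\sqrt\kappa\,\Big|\sum_n\psi_{pn}(\mu_*/\mu_n)\phi_n\Big|.$$

Bessel's inequality gives $\sum_p\rho_p^2\le\kappa B$.

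The third term is bounded by $\sqrt\kappa R\,|\sum_n\psi_{pn}\xi_n(\mu_*/\mu_n)\phi_n|$. Each coordinate of this vector is a centered Poisson linear form with variance at most $B/(N\nu)$. By (A.1), Chernoff's bound, and a union bound, the third term is $O_P(RN^{-1/2}\log N)$ uniformly in $p$.

By the Cauchy–Schwarz inequality, the fourth term is at most $CR^2N^{-1}|1+\xi|=O_P(R^2N^{-1/2})$. ∎

**Proof of Theorem 2.** Let $u=\min_pu_p$, and apply Lemma 3 with $R=\min(\sqrt u,\log N)$. Call $p$ *regular* if $R\rho_p+N^{-1/3}\le u_p^{-K}/2$. Any other $p$ has $R\rho_p>u_p^{-K}/4$ or $u_p^K>N^{1/3}/4$. By (A.1),

$$\sum_{p\text{ not regular}}\mathrm P(|Z_p|>u_p/2)\le CR^2\sum_p\rho_p^2u_p^{2K}e^{-u_p/4}+2N\exp\{-cN^{1/(3K)}\}\to0.$$

For large $N$, we have $R\rho_p+N^{-1/3}\le u_p/2$ for every $p$. Deleting the indices that are not regular therefore changes the probability of (2.2), and the sums $\Lambda^\pm$, by $o(1)$.

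For a regular $p$, on the event of Lemma 3,

$$|Z_p|\le u_p-u_p^{-K}/2\ \Longrightarrow\ |T_p|\le\lambda_p\ \Longrightarrow\ |Z_p|\le u_p+u_p^{-K}/2.$$

Apply Theorem 1 at these two families of thresholds, with exponent $K+1$. This gives (4.1). The remaining assertions follow from (A.9), since $\min_pI_p(\lambda_p)\ge u/2\to\infty$. ∎

**Proof of Theorem 3.** Put $L=\log N$, and let $q_p(x;\mu)$ be the right side of (4.3) with $x$ in place of $L$. For $x>0$, the inequality $q_p(x;\mu)<\lambda$ is equivalent to $I_p(\lambda)>x$. By Lemma 2 and (A.1), for large $x$ we therefore have

$$I_p(q_p(x;\mu))=x,\qquad q_p(x;\mu)\ge\sigma_p\sqrt x.$$

The derivative of $k_p(t;\mu)$ in $\mu_n$ is $-g(t\psi_{pn}/\mu_n)\le0$. Also $k_p(t;r\mu)=rk_p(t/r;\mu)$ for $r>0$. Thus $q_p$ is nonincreasing in each mean, and $q_p(x;r\mu)=q_p(x/r;\mu)$. By Lemma 3, with probability tending to one,

$$q_p(L-1;\mu)\le\lambda_{N,p}(\hat\mu)\le q_p(L+1;\mu)\quad\text{for all }p. \tag{C.1}$$

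The parameters on the left have $\sum_pe^{-I_p}\le e$, so they are universal by Theorem 2. The event (2.2) increases with the parameters, which proves (a).

Let $x=L-(C_0+1)\log L$. For large $N$ we have $(1-\varepsilon_N)(L+1)\le x$, so (A.8) gives

$$(1-\varepsilon_N)\,q_p(L+1;\mu)\le q_p(x;\mu). \tag{C.2}$$

In (c), replace every $\lambda_p$ by $\max\{\lambda_p,q_p(x;\mu)\}$. This enlarges the event (2.2), and at least $m_N$ of the new parameters have exponent exactly $x$. By (4.2),

$$\mathrm P(\hat\gamma=0)\le\exp(-m_Nx^{-C_0}e^{-x})+o(1)\le\exp(-m_NL/N)+o(1).$$

This proves (c). By (C.1) and (C.2), all the parameters in (b) are at most $q_p(x;\mu)$ with probability tending to one. The same bound with $m_N=N-p_0$ proves (b).

For (d), note that the $\sigma_p$ are within a factor $\sqrt\kappa$ of one another. By (A.1) and Lemma 2, the root $\lambda_N^*$ exists and is unique for large $N$. Write $I_p^*=I_p(\lambda_N^*)$. Some $I_p^*$ is at least $\log(N-p_0)$, so (A.1) gives $\min_p\lambda_N^*/\sigma_p\to\infty$ and $\min_pI_p^*\to\infty$. Universality follows from Theorem 2.

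At $(1-\eta)\lambda_N^*$, each exponent is at most $(1-\eta)I_p^*$ by (A.8). Since $\sum_pe^{-I_p^*}=1$, the sum in (4.2) is at least $\min_p(I_p^*)^{-C_0}e^{\eta I_p^*}$, which tends to infinity. ∎

## REFERENCES

Arratia, R., Goldstein, L., and Gordon, L. (1989), "Two Moments Suffice for Poisson Approximations: The Chen–Stein Method," *The Annals of Probability*, 17, 9–25.

Bahadur, R. R., and Ranga Rao, R. (1960), "On Deviations of the Sample Mean," *The Annals of Mathematical Statistics*, 31, 1015–1027.

Berman, S. M. (1964), "Limit Theorems for the Maximum Term in Stationary Sequences," *The Annals of Mathematical Statistics*, 35, 502–516.

Cai, T. T., Liu, W., and Xia, Y. (2014), "Two-Sample Test of High Dimensional Means Under Dependence," *Journal of the Royal Statistical Society*, Ser. B, 76, 349–372.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *The Annals of Statistics*, 41, 2786–2819.

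Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Giacobino, C., Sardy, S., Diaz-Rodriguez, J., and Hengartner, N. (2017), "Quantile Universal Threshold," *Electronic Journal of Statistics*, 11, 4701–4722.

Haltmeier, M., and Munk, A. (2014), "Extreme Value Analysis of Empirical Frame Coefficients and Implications for Denoising by Soft-Thresholding," *Applied and Computational Harmonic Analysis*, 36, 434–460.

Harris, T. E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Houdré, C., Pérez-Abreu, V., and Surgailis, D. (1998), "Interpolation, Correlation Identities, and Inequalities for Infinitely Divisible Variables," *Journal of Fourier Analysis and Applications*, 4, 651–668.

Ivanoff, S., Picard, F., and Rivoirard, V. (2016), "Adaptive Lasso and Group-Lasso for Functional Poisson Regression," *Journal of Machine Learning Research*, 17, 1–46.

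Kabluchko, Z., and Wang, Y. (2014), "Limiting Distribution for the Maximal Standardized Increment of a Random Walk," *Stochastic Processes and Their Applications*, 124, 2824–2867.

Kolaczyk, E. D. (1999), "Wavelet Shrinkage Estimation of Certain Poisson Intensity Signals Using Corrected Thresholds," *Statistica Sinica*, 9, 119–135.

Reynaud-Bouret, P., and Rivoirard, V. (2010), "Near Optimal Thresholding Estimation of a Poisson Intensity on the Real Line," *Electronic Journal of Statistics*, 4, 172–238.

Rootzén, H. (1986), "Extreme Value Theory for Moving Average Processes," *The Annals of Probability*, 14, 612–652.

Sardy, S., Antoniadis, A., and Tseng, P. (2004), "Automatic Smoothing With Wavelets for a Wide Class of Distributions," *Journal of Computational and Graphical Statistics*, 13, 399–421.

Sardy, S., van Cutsem, M., and van de Geer, S. (2026), "The Pivotal Information Criterion," arXiv:2603.04172.
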